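Claude

*Autonomous unpublished manuscript*

Research Article

# Existence of Optimal Controls for Stochastic Recursive Problems without Convexity in $Z$

**Abstract.** We study the control of a diffusion whose cost is given by a scalar backward stochastic differential equation. The control set is compact. The forward coefficients are continuous with linear growth and may depend on the path, and the diffusion may be controlled and degenerate. The generator and terminal payoff are upper semicontinuous. The generator is either Lipschitz in $(y,z)$ with data of polynomial growth, or locally Lipschitz and quadratic in $z$ with bounded data. No convexity or concavity in $z$ is assumed, and the cost need not be lower semicontinuous. We prove that an optimal relaxed control exists in the weak formulation, and that along every optimal control $Z$ has the form $\sigma^\top w$ and no orthogonal martingale occurs. Under a Filippov condition in the control variable alone, there is an ordinary optimal control, again in the weak formulation. For Markovian Lipschitz data, we identify $Z$ through directional derivatives of the value function and obtain an optimal feedback, which is ordinary under the same condition.

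## 1. Introduction

Since the work of Pardoux and Peng [1] and of Duffie and Epstein [2], it has been common to evaluate a controlled diffusion $X$ through the solution $(Y,Z)$ of a backward stochastic differential equation (BSDE) with generator $f(s,x,y,z,u)$; see El Karoui et al. [3]. The resulting problem is known as a stochastic recursive optimal control problem. Attitudes toward risk and ambiguity enter through the dependence of $f$ on $z$. This dependence is concave in the model of Chen and Epstein [4], but need not be so for other preferences, such as those of Beissner et al. [5].

Both classical approaches to optimal control are available for this problem. Peng [6] and Hu [7] proved local and global maximum principles, and Peng [8] proved the dynamic programming principle (see also Buckdahn and Li [9]). Shi and Yu [10] connected the two approaches when the value function $V$ is smooth, and Nie et al. [11] did so for viscosity solutions. A central step in [10] is the identity
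$$
\bar Y(s)=-V(s,\bar X(s)),\qquad \bar Z(s)=-\sigma(s,\bar X(s),\bar u(s))^\top V_x(s,\bar X(s)). \tag{1}
$$
The maximum principles and these connections all begin with an optimal control $\bar u$ that is assumed to exist.

For additive costs, existence was settled by El Karoui et al. [12] and by Haussmann and Lepeltier [13]. An optimal relaxed control exists, and Filippov's convexity condition turns it into an ordinary one. For recursive costs the method breaks down, because along a minimizing sequence $Z$ is only weakly compact. Bahlali et al. [14] therefore treat generators that do not contain $z$. The work closest to ours is that of Buckdahn et al. [15], for Markovian Lipschitz data. They pass to a limit in which $z$ is relaxed together with $u$, and recover an ordinary control under a convexity hypothesis in which both variables vary. Bahlali et al. [16] extended this method to coupled systems with nondegenerate noise. For $G$-BSDEs, where the volatility ranges over a fixed set, a maximizing law can be obtained from the quasi-continuity of the solution of Hu et al. [17].

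This leaves open whether any structure in $z$ is needed for existence. We show that, for scalar $Y$, compact control sets and the growth and continuity assumptions (H1)–(H2) below, none is. The idea is to reverse the logic of [10] and use (1) to produce the optimal control. Identity (1) says that an optimal $Z$ has no freedom to oscillate. We prove that the form $Z=\sigma^\top w$ follows from optimality alone, without a value function. Any other part of $Z$ generates a noise orthogonal to the state. The controller can bias that noise without changing the state equation, and this strictly improves the utility.

Several ingredients have precedents. The joint relaxation of $(u,z)$ appears in [15]. Extremal supersolutions of nonconvex BSDEs on a fixed Brownian space were used by Peng [18] and by Heyne et al. [19]. Removing an orthogonal martingale by a change of measure is the idea behind the optional decomposition of El Karoui and Quenez [20]. Nonsmooth forms of (1) are related to the generalized directional gradients of Fuhrman and Tessitore [21], and to the partial regularity that Federico et al. [22] obtained under semiconvexity.

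Section 2 states the problem. Section 3 proves the existence theorem. Section 4 establishes (1) for Markovian Lipschitz data and constructs optimal feedbacks. Section 5 treats a portfolio problem, and Section 6 contains concluding remarks.

*Notations.* We write $\mathcal C=C([0,T];\mathbb R^n)$, $\|x\|_s=\sup_{r\le s}|x(r)|$ and $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. The transpose and pseudoinverse of a matrix $A$ are $A^\top$ and $A^\dagger$. Filtrations satisfy the usual conditions, and $\mathcal F_0$ need not be trivial. The constant $C$ may change from line to line and never depends on the control. We refer to [23] for semimartingale calculus.

## 2. Problem Statement and Preliminaries

Let $U$ be a compact metric space and let $x_0\in\mathbb R^n$. We are given Borel functions
$$
(b,\sigma):[0,T]\times\mathcal C\times U\to\mathbb R^n\times\mathbb R^{n\times d},\quad f:[0,T]\times\mathcal C\times\mathbb R\times\mathbb R^d\times U\to\mathbb R,\quad \phi:\mathcal C\to\mathbb R .
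$$
At time $s$, the functions $b,\sigma,f$ depend only on $x(\cdot\wedge s)$. Fix $L,\kappa\ge1$ and put $\rho(s)=1+\|x\|_s^\kappa$. We use the same symbol when $x$ is the state process.

**(H1)** For each $s$, the functions $b,\sigma$ are continuous in $(x,u)$, and $|b|+|\sigma|\le L(1+\|x\|_s)$.

**(H2)** The function $\phi$ is upper semicontinuous, $f$ is upper semicontinuous in $(x,y,z,u)$ for each $s$, and one of the following holds uniformly in $(s,x,u)$.

- **(L)** $|\phi|\le L\rho(T)$, $|f(0,0)|\le L\rho(s)$, and $|f(y,z)-f(y',z')|\le L(|y-y'|+|z-z'|)$.
- **(Q)** $|\phi|\le L$, $|f(y,z)|\le L(1+|y|+|z|^2)$, and
$$|f(y,z)-f(y',z')|\le L(1+|z|^2)|y-y'|+L(1+|z|+|z'|)|z-z'|.$$

**Definition 1.** A *relaxed control* consists of a filtered probability space and the following processes, indexed by finitely many $i$:

- predictable $U$-valued processes $u^i$, and predictable weights $\alpha^i\ge0$ with $\sum_i\alpha^i=1$;
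- continuous $\mathbb R^d$-valued martingales $W^i$ starting at zero, with $d\langle W^i,W^j\rangle=\delta_{ij}\alpha^iI_d\,ds$;
- a continuous adapted process $X$ with $X(0)=x_0$ and
$$
dX=\sum_i\alpha^ib(s,X,u^i)\,ds+dM,\qquad dM=\sum_i\sigma(s,X,u^i)\,dW^i. \tag{2}
$$

The control is *ordinary* if there is only one index, so that $W^1$ is a Brownian motion. It is *strong* if, in addition, this Brownian motion generates the filtration.

We abbreviate $\sigma^i=\sigma(s,X,u^i)$, $a=\sum_i\alpha^i\sigma^i\sigma^{i\top}$ and $|Z|_\alpha^2=\sum_i\alpha^i|Z^i|^2$. An *admissible system* is a relaxed control together with a solution of
$$
dY=-\sum_i\alpha^if(s,X,Y,Z^i,u^i)\,ds+\sum_iZ^i\cdot dW^i+dN,\qquad Y(T)=\phi(X). \tag{3}
$$
Here $Y$ is càdlàg and adapted, the $Z^i$ are predictable with $\int_0^T|Z|_\alpha^2ds<\infty$, and $N$ is a local martingale with $N(0)=0$ and $[N,W^i]=0$. We require $\mathbb E\sup|Y|^2<\infty$ in case (L), and that $Y$ be bounded in case (Q).

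In case (L), each relaxed control determines exactly one solution, by the usual contraction argument with the Kunita–Watanabe decomposition [3]. In case (Q), we minimize over all bounded solutions. These include the solutions that Kobylanski's theorem [24] attaches to strong controls. For a strong control $N=0$, and (2)–(3) has the form considered in [10].

**Problem (RC).** Minimize $J=-\mathbb EY(0)$ over all admissible systems. The infimum is denoted by $J^*$.

To obtain ordinary controls we use the following condition.

**(H3)** For each fixed $(s,x,y)$ and each fixed $w\in\mathbb R^n$, the set
$$
\big\{\big(b(s,x,u),\ \sigma\sigma^\top(s,x,u),\ c\big):\ u\in U,\ c\le f(s,x,y,\sigma(s,x,u)^\top w,u)\big\}
$$
is convex.

For additive costs this is the classical Filippov condition. It holds, whatever the dependence of $f$ on $z$, if $U$ is convex, $\sigma$ is uncontrolled, $b$ is affine in $u$ and $f$ is concave in $u$.

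**Remark 2.** Even under (H1)–(H3), $J$ need not be lower semicontinuous. Take $T=2$, $U=[-1,1]$, $x_0=0$, $dX=u\,ds$, $\phi=X(2)$ and $f=|z|$. Put
$$B^k=\int_0^\cdot\operatorname{sgn}(\sin ks)\,dW,\qquad u^k=1_{\{s>1\}}\operatorname{sgn}B^k(1).$$
Then $J(u^k)=-\mathbb E\operatorname{sgn}(W(1)+1)<0$ for every $k$. The pair $(W,B^k)$ converges in law to a planar Brownian motion $(W,B)$. The limit control $1_{\{s>1\}}\operatorname{sgn}B(1)$ has $Z=0$ and $J=0$.

We use the lower semicontinuity theorem for Young measures [25] in the following form. Let $E,E'$ be Polish spaces. Suppose that $\nu^k\to\nu$ weakly on $[0,T]\times E$, all first marginals being Lebesgue measure, and that $y^k\to y$ in measure as maps from $[0,T]$ to $E'$. If $G\ge0$ is Borel and each $G(s,\cdot,\cdot)$ is lower semicontinuous, then
$$
\liminf_k\int G(s,y^k(s),e)\,d\nu^k\ \ge\ \int G(s,y(s),e)\,d\nu. \tag{4}
$$

**Lemma 3.** *(i) Let $\nu_\omega$ be a probability kernel from a finite measure space to a Polish space. Let $\Theta(\omega,e)\in\mathbb R^p$ be jointly measurable and $\nu_\omega$-integrable for almost every $\omega$. Then there are measurable convex weights $\alpha^i$ and points $e^i$, $1\le i\le p+1$, with $\int\Theta\,d\nu_\omega=\sum_i\alpha^i\Theta(\omega,e^i)$ almost everywhere.*

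*(ii) Let $\mathbf M$ be a continuous local martingale with $d\langle\mathbf M\rangle=\sum_i\alpha^i\Sigma^i\Sigma^{i\top}ds$, where $\alpha^i,\Sigma^i$ are predictable. After an independent Brownian motion is adjoined, there are $W^i$ as in Definition 1 with $d\mathbf M=\sum_i\Sigma^idW^i$. Every semimartingale $S$ on the original space with $[S,\mathbf M]=0$ satisfies $[S,W^i]=0$.*

*Proof.* (i) In finite dimensions, the mean of an integrable map belongs to the convex hull of its range. Apply Carathéodory's theorem and Aumann's measurable selection theorem.

(ii) Let $\Xi$ be the row of blocks $\sqrt{\alpha^i}\,\Sigma^i$, and let $\beta'$ be the adjoined Brownian motion. By Lévy's theorem, $d\beta=\Xi^\dagger d\mathbf M+(I-\Xi^\dagger\Xi)d\beta'$ defines a Brownian motion, and $d\mathbf M=\Xi\,d\beta$. Set $dW^i=\sqrt{\alpha^i}\,d\beta^i$. The last assertion follows from $[S,\beta']=0$. ∎

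## 3. Existence of Optimal Controls

The main result of the paper reads as follows.

**Theorem 4.** *Let (H1) and (H2) hold.*

*(i) Problem (RC) has an optimal system. Every admissible system satisfies $Y(0)\le-J^*$ almost surely.*

*(ii) In every optimal system $N=0$, and there is a predictable $\mathbb R^n$-valued process $w$, the same for all $i$, such that*
$$
Z^i(s)=\sigma(s,X,u^i(s))^\top w(s)\qquad ds\times d\mathbb P\text{-a.e. on }\{\alpha^i>0\}. \tag{5}
$$

*(iii) If (H3) also holds, there is an optimal system whose control is ordinary.*

Admissible systems may have $u^i=u^j$ and $Z^i\ne Z^j$, which is how oscillations of $Z$ are recorded. Part (ii) excludes this at the optimum, so that only $u$ is relaxed.

### 3.1. Subsolutions

We first bring the two cases to a common form. In case (L), put $\Phi(y)=y$, $g=f$ and $\xi=\phi$. In case (Q), put
$$
\gamma=2L,\quad \Phi(y)=e^{\gamma y},\quad \xi=\Phi(\phi),\quad \lambda(s)=(1+L)e^{L(T-s)}-1,\quad y_\pm=e^{\pm\gamma\lambda(0)}.
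$$
With $\hat y$ the projection of $y$ onto $[y_-,y_+]$, define
$$
g(s,x,y,z,u)=\gamma\hat y\,f\Big(s,x,\frac{\ln\hat y}\gamma,\frac z{\gamma\hat y},u\Big)-\frac{|z|^2}{2\hat y}. \tag{6}
$$
Then $g\le\psi(\hat y)$, where $\psi(y)=Ly(\gamma+|\ln y|)$ is nondecreasing and locally Lipschitz on $(0,\infty)$.

In both cases $g$ and $\xi$ have the semicontinuity stated in (H2), and for some $C_0\ge1$,
$$
-C_0(\rho+|y|+|z|^2)\le g\le C_0(\rho+|y|+|z|),\qquad|\xi|\le C_0\rho(T), \tag{7}
$$
$$
|g(y+\eta,z+\zeta)-g(y,z)|\le C_0\big[(1+|z|^2)|\eta|+(1+|z|+|\zeta|)|\zeta|\big]. \tag{8}
$$

A *subsolution* is a relaxed control together with a càdlàg adapted $Y$ and predictable $Z^i$ such that $\mathbb E\sup|Y|^2<\infty$, $\int_0^T|Z|_\alpha^2ds<\infty$, and
$$
dY=-\sum_i\alpha^ig(s,X,Y,Z^i,u^i)\,ds+\sum_iZ^i\cdot dW^i+dS,\qquad Y(T)=\xi(X). \tag{9}
$$
Here $S$ is a local submartingale with $S(0)=0$ and $[S,W^i]=0$. We write $S=N+K$ for its Doob–Meyer decomposition, with $K$ predictable and nondecreasing, and $g^i$ for the value of $g$ in (9).

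**Lemma 5.** *There are constants $c_0\in\mathbb R$ and $c_1\ge0$ such that the class $\mathcal S$ of subsolutions with $Y\ge c_0-c_1\rho$ has the following properties.*

*(a) The class $\mathcal S$ is nonempty. Every admissible system gives a member $(\Phi(Y),\Phi'(Y_-)Z)$ of $\mathcal S$. Every member with $S=0$ arises in this way.*

*(b) Uniformly over $\mathcal S$, we have $|Y|\le C\rho$ and*
$$
\mathbb E\Big[\int_0^T|Z|_\alpha^2ds+\sup|N|^2+K(T)^2+\Big(\int_0^T\sum_i\alpha^i|g^i|\,ds\Big)^2\Big]\le C. \tag{10}
$$

*Proof.* By (H1), $\mathbb E_s\rho(T)^p\le C_p\rho(s)^p$ for all $p\ge1$. For any subsolution, apply the Itô–Meyer formula to the convex nondecreasing function $(y^+)^2$. The jump corrections are nonnegative, and $d\langle Y^c\rangle\ge|Z|_\alpha^2ds$. By the upper bound in (7),
$$e^{cs}(Y^+(s))^2+\int_0^se^{cr}\rho(r)^2dr$$
is a local submartingale for large $c$. It is dominated by an integrable variable, so it is a submartingale. Hence $Y\le C\rho$.

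*(a), case (L).* For admissible systems the same argument applies to $-Y$ and gives $Y\ge-c_1\rho$. Take $c_0=0$. For a constant control, (2) has a weak solution by Skorokhod's existence theorem, and (3) is then solvable. So $\mathcal S$ is nonempty. The other assertions are immediate.

*(a), case (Q).* Take $c_0=y_-$ and $c_1=0$. Suppose that $R$ is bounded above and away from zero, that $R(T)\le e^{\gamma L}$, and that $R+\int_0^\cdot\psi(R)ds$ is a local submartingale. Since $(e^{\gamma\lambda})'=-\psi(e^{\gamma\lambda})$,
$$
\mathbb E\big(R(s)-e^{\gamma\lambda(s)}\big)^+\le C_R\int_s^T\mathbb E\big(R(r)-e^{\gamma\lambda(r)}\big)^+dr .
$$
Gronwall's inequality gives $R\le y_+$.

For an admissible system, Itô's formula shows that this applies to $R=e^{\pm\gamma Y}$. Thus $\Phi(Y)\in[y_-,y_+]$. The same formula gives (9) for $\Phi(Y)$, because the second-order terms produced by $N$ are nondecreasing.

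Conversely, for a member of $\mathcal S$, the bound $g\le\psi(y_+)$ shows that $Y$ is bounded. Since $g^i\le\psi(Y)$, we get $Y\le y_+$. If $S=0$, Itô's formula shows that $\Phi^{-1}(Y)$ solves (3) with $N=0$.

Finally, take a constant control, $Z=0$, $Y(s)=e^{-\gamma\lambda(s)}$ for $s<T$, and $Y(T)=\xi(X)$. This is a member of $\mathcal S$.

*(b).* The process $\tilde Y=Y-c_0+c_1\rho$ satisfies $0\le\tilde Y\le C\rho$, and $\rho$ is nondecreasing. Hence
$$\tilde Y^2-\int_0^\cdot\Big(|Z|_\alpha^2-2\tilde Y\sum_i\alpha^ig^i\Big)ds$$
is a local submartingale. By (7), $2\tilde Y\sum_i\alpha^ig^i\le C\rho^2+\frac12|Z|_\alpha^2$. Localization gives the bound on $Z$.

Put $G^i=C_0(\rho+|Y|+|Z^i|)-g^i\ge0$. By (9), the supremum of the absolute value of $S+\int_0^\cdot\sum_i\alpha^iG^ids$ is bounded in $L^2$. This process is therefore a submartingale, and its compensator $K+\int_0^\cdot\sum_i\alpha^iG^ids$ is bounded in $L^2$ by the energy inequality. The remaining bounds follow. ∎

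Let $v^*=\sup_{\mathcal S}\mathbb EY(0)$, and call a member of $\mathcal S$ *maximal* if it attains $v^*$. Conditioning on an event of $\mathcal F_0$ preserves $\mathcal S$. Consequently,
$$
Y(0)\le v^*\quad\text{a.s., for every member of }\mathcal S. \tag{11}
$$

**Lemma 6.** *A maximal subsolution exists.*

*Proof.* Take a sequence in $\mathcal S$, indexed by $k$, with $\mathbb EY^k(0)\to v^*$. We pass to subsequences without comment, and omit $k$ from $\alpha^i,u^i,Z^i,W^i$.

*Step 1: truncation.* Let $\pi_k$ be the measure $\mathbb E\int_0^T\sum_i\alpha^i\delta_{|Z^i|}ds$ on $[0,\infty)$. By (10), $\pi_k\to\pi$ weakly, with $\int r^2d\pi<\infty$. Choose $R_k\to\infty$ so slowly that $\int_{[0,R_k]}r^2d\pi_k\to\int r^2d\pi$. Set
$$
\hat Z^i=Z^i1_{\{|Z^i|\le R_k\}},\qquad \nu^k=ds\sum_i\alpha^i\delta_{(u^i,\hat Z^i)}.
$$
Convergence of the second moments gives
$$
\lim_{R\to\infty}\sup_k\mathbb E\int|z|^21_{\{|z|>R\}}d\nu^k=0. \tag{12}
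$$
Define
$$
B^k=\sum_i\int_0^\cdot\hat Z^i\cdot dW^i,\qquad \tilde N^k=N^k+\sum_i\int_0^\cdot(Z^i-\hat Z^i)\cdot dW^i,\qquad \mathbf M^k=(M^k,B^k).
$$
With $\Sigma=\binom{\sigma(s,x,u)}{z^\top}$, the bracket of $\mathbf M^k$ is $\int\Sigma\Sigma^\top d\nu^k$. The martingales $\tilde N^k$ are bounded in $L^2$, and $\langle\tilde N^k,B^k\rangle=0$.

We have $\pi_k((R_k,\infty))\le CR_k^{-2}$. By Hölder's inequality, the expected total variation of $\langle\tilde N^k,M^k\rangle$ is at most $CR_k^{-1/2}$. By (7) and (9), for $r<s$,
$$
\big[Y^k-B^k-\tilde N^k\big]_r^s+\int_{[r,s]}g(\cdot,X^k,Y^k,z,u)\,d\nu^k\ \ge\ -\varepsilon_k. \tag{13}
$$
Here $[\,\cdot\,]_r^s$ denotes the increment, and
$$\varepsilon_k=C\int_0^T\sum_i\alpha^i(\rho+|Z^i|)1_{\{|Z^i|>R_k\}}ds\longrightarrow0\quad\text{in }L^1.$$

*Step 2: a limit.* By (H1), $(X^k,M^k)$ is tight in the uniform topology. By (12), the brackets of $B^k$ are tight in that topology, and hence so are the $B^k$ [23, Theorem VI.4.13]. Also by (12), $\nu^k$ is tight in the quadratic Wasserstein topology. Splitting $\hat Z^i$ at a fixed level writes $B^k$ as a martingale bounded in $L^4$ plus one that is uniformly small in $L^2$. Thus $\sup|\mathbf M^k|^2$ and $|\langle\mathbf M^k\rangle(T)|$ are uniformly integrable.

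Let $D$ be the set of dyadic multiples of $T$ in $[0,T]$. By Skorokhod's representation theorem, we may assume that, almost surely,
$$
\big(X^k,\mathbf M^k,\nu^k,\varepsilon_k,(Y^k(r),\tilde N^k(r))_{r\in D}\big)\to\big(X,\mathbf M,\nu,0,(\eta(r),\tilde N(r))_{r\in D}\big),
$$
with $\mathbf M=(M,B)$. Each $Y^k$ is recovered from its values on $D$ by right continuity.

For $\delta=T2^{-j}$, let $s_\delta$ be the first multiple of $\delta$ after $s$. By (10), $Y^k$ is the sum of an $L^2$-bounded martingale and a process of uniformly bounded expected variation. Therefore
$$
\mathbb E\int_0^T|Y^k(s)-Y^k(s_\delta)|\,ds\le C\sqrt\delta. \tag{14}
$$
Since $Y^k(r)\to\eta(r)$ in $L^1$ for $r\in D$, the sequence $Y^k$ converges in $L^1(ds\times d\mathbb P)$ to some $Y^\circ$. We may assume that it converges in $L^1(0,T)$ almost surely.

*Step 3: the limit equations.* Apply (4) pathwise to $C(\rho^2+|z|^2)\pm\Psi$, where $\Psi$ is an entry of $b$ or $\Sigma\Sigma^\top$. This shows that the integrals of $b$ and $\Sigma\Sigma^\top$ over any time interval converge. In particular, $X(s)=x_0+\int_{[0,s]}b\,d\nu+M(s)$. Applying (4) to $C_0(\rho+|y|+|z|)-g$ and using (13), we find that
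$$
s\longmapsto\eta(s)-B(s)-\tilde N(s)+\int_{[0,s]}g(\cdot,X,Y^\circ,z,u)\,d\nu\quad\text{is nondecreasing on }D. \tag{15}
$$

Let $\mathcal G_s$ be generated by the restrictions of $X,\mathbf M,\nu,\eta,\tilde N$ to $[0,s]$. Test against bounded continuous functions of these restrictions. Step 1 and uniform integrability show that
$$
\mathbf M,\qquad\mathbf M\mathbf M^\top-\int_{[0,\cdot]}\Sigma\Sigma^\top d\nu,\qquad\tilde N,\qquad\tilde N\mathbf M
$$
are $\mathcal G$-martingales along $D$. Their right limits are martingales for the usual augmentation $(\mathcal F_s)$. In particular, $[\tilde N(\cdot+),\mathbf M]=0$.

By (15), $\eta$ has one-sided limits. Put $Y(s)=\eta(s+)$ for $s<T$, and $Y(T)=\xi(X)$. By (14), $Y=Y^\circ$ almost everywhere. Upper semicontinuity gives $\xi(X)\ge\eta(T)$. Hence
$$
S=Y-Y(0)-B+\int_{[0,\cdot]}g(\cdot,X,Y,z,u)\,d\nu
$$
is the sum of $\tilde N(\cdot+)-\tilde N(0+)$ and an integrable nondecreasing process. It is thus a submartingale with $[S,\mathbf M]=0$. The bounds $c_0-c_1\rho\le Y\le C\rho$ pass to the limit. By (15), $\mathbb EY(0)\ge\mathbb E\eta(0)=v^*$.

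*Step 4: finitely many atoms.* Since $\nu$ is adapted, it has a predictable disintegration $ds\,\nu_s$. Apply Lemma 3(i) to $\nu_s$ and $\Theta=(b,\Sigma\Sigma^\top,g)$, evaluated at $(s,X,Y(s-))$. This gives predictable $(\alpha^i,u^i,Z^i)$. Lemma 3(ii) gives the $W^i$. The result belongs to $\mathcal S$ and is maximal. ∎

### 3.2. Structure of Maximal Subsolutions

The next lemma converts any slack in (9) into a gain at time zero.

**Lemma 7.** *For every maximal subsolution, $K=0$.*

*Proof.* Suppose that $\mathbb P(K(T)>0)>0$. Set
$$
\Gamma(s)=\exp\Big((C_0+4C_0^2)\int_0^s(1+|Z|_\alpha^2)\,dr\Big),\qquad\tau=\inf\{s:\Gamma(s)\ge j\}\wedge T,
$$
with $j$ so large that $\mathbb P(K(\tau)>0)>0$. Put $A=K(\cdot\wedge\tau)\wedge1$ and $\Pi(s)=\mathbb E_sA(T)-A(s)$. Then $0\le\Pi\le1$, $\Pi=0$ on $[\tau,T]$, and $\mathbb E\Pi(0)>0$. In particular, $\Gamma\Pi$ and $\Gamma\Pi_-$ are at most $j$. By the Kunita–Watanabe decomposition,
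$$
d\Pi=-dA+\sum_i\zeta^i\cdot dW^i+dN^\Pi,\qquad[N^\Pi,W^i]=0.
$$

Let $\varepsilon=1/(8C_0j)$, and define
$$
Y'=Y+\varepsilon\Gamma\Pi^2,\qquad Z'^i=Z^i+2\varepsilon\Gamma\Pi_-\zeta^i.
$$
By (8) and Young's inequality,
$$
\begin{aligned}
|g(Y',Z'^i)-g(Y,Z^i)|&\le\varepsilon\Gamma C_0\big[(1+|Z^i|^2)\Pi^2+2(1+|Z^i|)\Pi|\zeta^i|+4\varepsilon j|\zeta^i|^2\big]\\
&\le\varepsilon\Gamma\big[(C_0+4C_0^2)(1+|Z^i|^2)\Pi^2+|\zeta^i|^2\big]
\end{aligned} \tag{16}
$$
almost everywhere. By Itô's formula, $(Y',Z')$ satisfies (9) with
$$
\begin{aligned}
dS'={}&\big(dN+2\varepsilon\Gamma\Pi_-dN^\Pi\big)+\big(dK-2\varepsilon\Gamma\Pi_-dA\big)\\
&+\Big(\varepsilon\Pi^2d\Gamma+\varepsilon\Gamma\,d[\Pi]+\sum_i\alpha^i\big(g(Y',Z'^i)-g(Y,Z^i)\big)ds\Big).
\end{aligned}
$$
The first term is a local martingale orthogonal to the $W^i$. The second is nonnegative, since $dA\le dK$ and $2\varepsilon j\le1$. The third is nonnegative by (16), since $d[\Pi]\ge|\zeta|_\alpha^2ds$.

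Moreover, $Y'(T)=Y(T)$ and $Y\le Y'\le Y+1$. So $(Y',Z')$ belongs to $\mathcal S$, and $\mathbb EY'(0)>v^*$. This is a contradiction. ∎

We now show that noise orthogonal to the state can be turned into slack.

**Lemma 8.** *For every maximal subsolution, $S=0$ and (5) holds for some predictable $w$.*

*Proof.* By Lemma 7 and (10), $S=N$ is a square-integrable martingale. Put
$$
w=a^\dagger\sum_i\alpha^i\sigma^iZ^i,\qquad r^i=Z^i-\sigma^{i\top}w.
$$
The vector $w$ minimizes $\sum_i\alpha^i|Z^i-\sigma^{i\top}w|^2$. Therefore
$$
\sum_i\alpha^i\sigma^ir^i=0,\qquad\sum_i\alpha^iZ^i\cdot r^i=|r|_\alpha^2\le|Z|_\alpha^2. \tag{17}
$$

Fix $\delta>0$. Let $H=\sum_{s\le\cdot}\operatorname{sgn}(\Delta N(s))1_{\{|\Delta N(s)|>\delta\}}$, and denote compensators by a superscript $p$. Set
$$
\Lambda=\sum_i\int_0^\cdot r^i\cdot dW^i+N^c+\tfrac14(H-H^p).
$$
Since $|\Delta\Lambda|\le\frac12$, the stochastic exponential $\mathcal E(\Lambda)$ is positive. Let $\tau$ be the first time at which it reaches or exceeds $j$, truncated at $T$. The stopped exponential is bounded. Hence $d\mathbb P'=\mathcal E(\Lambda)(\tau)\,d\mathbb P$ defines an equivalent probability with bounded density, and $\mathbb P'=\mathbb P$ on $\mathcal F_0$.

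By Girsanov's theorem, the processes
$$
W'^i=W^i-\int_0^{\cdot\wedge\tau}\alpha^ir^ids,\qquad N'=N-\langle N,\Lambda\rangle(\cdot\wedge\tau)
$$
are $\mathbb P'$-local martingales. The $W'^i$ have the same brackets as the $W^i$, and $[N',W'^i]=0$.

By the first identity in (17), the state equation (2) holds unchanged with $W'^i$ in place of $W^i$. By the second, (9) holds with $W'^i$ and $S'=N'+K'$, where
$$
K'=\Big(\int_0^\cdot|r|_\alpha^2ds+\langle N^c\rangle+\tfrac14\Big(\sum_{s\le\cdot}|\Delta N(s)|1_{\{|\Delta N(s)|>\delta\}}\Big)^p\Big)(\cdot\wedge\tau).
$$
In computing $\langle N,\Lambda\rangle$ we used that $[N,H^p]=\int\Delta H^p\,dN$ is a local martingale.

All three terms of $K'$ are predictable and nondecreasing. Thus $(Y,Z)$ is also a maximal subsolution under $\mathbb P'$, and Lemma 7 gives $K'=0$. Letting $j\to\infty$ and then $\delta\to0$, we obtain $|r|_\alpha=0$, $N^c=0$ and $\Delta N=0$. ∎

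### 3.3. Proof of Theorem 4

By Lemmas 6, 8 and 5(a), some admissible system has $\Phi(Y(0))=v^*$ almost surely. By (11), every admissible system has $\Phi(Y(0))\le v^*$ almost surely. This proves (i), with $J^*=-\Phi^{-1}(v^*)$.

If a system is optimal, its image in $\mathcal S$ is maximal, so Lemma 8 applies. Hence $\Phi(Y)$ is continuous, and its martingale part is an integral with respect to the $W^i$. The same is then true of $Y$, so $N=0$. Dividing (5) for $\Phi'(Y)Z^i$ by $\Phi'(Y)>0$ proves (ii).

Now assume (H3). By (6), it also holds with $g$ in place of $f$, because $|\sigma^\top w|^2$ is linear in $\sigma\sigma^\top$. Take a maximal subsolution and its process $w$. By (5) and measurable selection, there is a predictable $\bar u$ such that, almost everywhere,
$$
b(\bar u)=\sum_i\alpha^ib(u^i),\qquad\sigma\sigma^\top(\bar u)=a,\qquad g(Y,\sigma(\bar u)^\top w,\bar u)\ge\sum_i\alpha^ig^i.
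$$
Lemma 3(ii) gives a Brownian motion $W$ with $dM=\sigma(\bar u)dW$. With $\bar Z=\sigma(\bar u)^\top w$, we have
$$\sum_iZ^i\cdot dW^i=w\cdot dM=\bar Z\cdot dW.$$
So $(Y,\bar Z)$ is a maximal subsolution for the ordinary control $\bar u$, with a nondecreasing $S$. By Lemma 7, $S=0$, and Lemma 5(a) gives (iii). ∎

### 3.4. Coupled Drifts and Vector Utilities

A forward drift that depends on $z$ is singled out as a difficulty in [16, Remark 11]. Theorem 4 covers such drifts when they act through the noise and $\sigma$ does not depend on $(y,z)$.

**Corollary 9.** *Assume (H1) and (H2)(Q). Let $h(s,x,y,z,u)\in\mathbb R^d$ be bounded, Borel, nonanticipative, continuous in $(x,y,z,u)$, and uniformly Lipschitz in $(y,z)$. Replace $b(s,X,u^i)$ in (2) by $b(s,X,u^i)+\sigma^ih(s,X,Y,Z^i,u^i)$. Then Theorem 4(i)–(ii) hold for the coupled problem. Part (iii) holds if $(b,\sigma,f+h\cdot z)$ satisfies (H3).*

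*Proof.* Write $h^i=h(s,X,Y,Z^i,u^i)$. Change the measure by the density $\mathcal E(-\sum_i\int h^i\cdot dW^i)(T)$, and replace $W^i$ by $W^i+\int_0^\cdot\alpha^ih^ids$. This invertible operation preserves $J$. It transforms coupled systems into admissible systems for the generator $f+h\cdot z$, which satisfies (H2)(Q). ∎

**Remark 10.** Part (iii) does not extend to general criteria based on a vector $Y$. Take $T=2$, $d=1$, $U=[-2,2]^2$ and $\chi(y)=(1-|y|)^+$. Starting from zero, let $dX_0=\chi(X_0)dW$ and $dX_j=u_j1_{\{s>1\}}ds$ for $j=1,2$. Put $Y_j(s)=\mathbb E_sX_j(2)$ and
$$
Y_3(0)=-\mathbb E_0\int_0^1\Big(\big||Z_1|-\chi(Y_1)\big|+|Y_2-X_0Y_1|\Big)ds.
$$
The generator is Lipschitz on the bounded range of $(X_0,Y_1)$. The control enters only the drift, and does so linearly. Consider maximizing $\mathbb E[Y_3(0)-|Y_1(0)|]$.

The supremum is zero. To see this, let $dY_1=\pm\chi(Y_1)dW$ with $Y_1(0)=0$, reversing the sign whenever $\langle X_0,Y_1\rangle$ reaches $\pm\varepsilon$. Take $Y_2=X_0Y_1-\langle X_0,Y_1\rangle$ on $[0,1]$, and $u_j=Y_j(1)$ after time $1$. The criterion is then at least $-\varepsilon$.

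An ordinary control with value zero would make $X_0Y_1$ a martingale on $[0,1)$. This forces $\chi(X_0)\chi(Y_1)=\chi(X_0)|Z_1|=0$ almost everywhere there. That is impossible near $s=0$, since $X_0(0)=Y_1(0)=0$.

## 4. Relationship with Dynamic Programming

In this section the problem starts from $(t,x)$, and we assume the following.

**(H4)** The functions $b,\sigma,f,\phi$ depend only on the current state. They are continuous, and Lipschitz in $(x,y,z)$ uniformly in $(s,u)$.

Then (H1) and (H2)(L) hold with $\kappa=1$. As in [10], let $V(t,x)$ be the infimum of $J$ over *strong* controls, and put $v=-V$. We use three known results.

- **(F1)** [8, 9] We have
$$|v(t,x)-v(t',x')|\le C|x-x'|+C(1+|x|+|x'|)|t-t'|^{1/2}.$$
For $r<s$, $v(r,x)$ is the supremum of $Y(r)$ over strong controls on $[r,s]$ with terminal payoff $v(s,\cdot)$.
- **(F2)** [12, 26] Consider a forward equation with a compact control set and continuous coefficients, uniformly Lipschitz in the state. A continuous terminal cost of quadratic growth has the same infimum of expectations over strong and over relaxed controls.
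- **(F3)** [27, Corollary 3.7] Let $X$ be an Itô process whose drift and covariance are $ds\times d\mathbb P$-integrable. Let $\hat b(s,x)$ and $\hat a(s,x)$ be their conditional means given $X(s)=x$. The equation with drift $\hat b$ and covariance $\hat a$ has a weak solution with the same one-dimensional marginals as $X$.

With $\sigma_j$ the $j$th column of $\sigma$, define the Borel functions
$$
(D_\sigma v)_j(s,x,u)=\limsup_{k\to\infty}k\big[v(s,x+\sigma_j(s,x,u)/k)-v(s,x)\big],
$$
$$
\ell(s,x,u)=f\big(s,x,v(s,x),D_\sigma v(s,x,u),u\big).
$$

**Theorem 11.** *Let (H4) hold, and fix $(t,x)$.*

*(i) The minimum in Problem (RC) equals $V(t,x)$.*

*(ii) For every relaxed control, $V(s,\cdot)$ is differentiable at $X(s)$ along the range of $a(s)$, for $ds\times d\mathbb P$-almost every $(s,\omega)$. There is a continuous nondecreasing process $K$ with $K(t)=0$ and*
$$
dv(s,X)=-\sum_i\alpha^i\ell(s,X,u^i)\,ds+\sum_iD_\sigma v(s,X,u^i)\cdot dW^i-dK. \tag{18}
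$$
*The control is optimal if and only if $K=0$. In that case $Y=-V(\cdot,X)$, and $Z^i=D_\sigma v(\cdot,X,u^i)$ almost everywhere on $\{\alpha^i>0\}$.*

*(iii) Problem (RC) has the same value and the same optimal controls as the problem with the additive cost*
$$
-\mathbb E\Big[\int_t^T\sum_i\alpha^i\ell(s,X,u^i)\,ds+\phi(X(T))\Big]. \tag{19}
$$

*(iv) There is an optimal relaxed control in which $\alpha^i$ and $u^i$ are Borel functions of $(s,X(s))$. Under (H3), there is an optimal ordinary control $\bar u(s,X(s))$ with $\bar u$ Borel.*

*Proof. Step 1: the value.* Take an optimal system. By Theorem 4, $Y(t)$ is a constant $y_0$ and $N=0$. Read (2)–(3) as a forward equation for $(X,Y)$, started at $(x,y_0)$ and controlled by $(u^i,Z^i)$.

After truncating the $Z^i$ at a sufficiently high level, the cost $\mathbb E|Y(T)-\phi(X(T))|^2$ is less than $\varepsilon$. By (F2), a strong pair $(u,Z)$ also achieves a cost less than $\varepsilon$. Stability of BSDEs gives $|J(u)+y_0|\le C\sqrt\varepsilon$. This proves (i).

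*Step 2: a supermartingale property.* Fix any relaxed control and put $\mathcal V(s)=v(s,X(s))$. For $r<s$, let $(Y^{r,s},Z^{r,s})$ solve (3) on $[r,s]$ with terminal value $\mathcal V(s)$.

Restart the state at time $r$ from a rational point $x'$, keeping $(\alpha^i,u^i,W^i)$. By Theorem 4(i), Step 1 and (F1), the resulting backward value at time $r$ is at most $v(r,x')$. It differs from $Y^{r,s}(r)$ by at most $C|X(r)-x'|$. Hence
$$
Y^{r,s}(r)\le\mathcal V(r). \tag{20}
$$
By (F1),
$$
\mathbb E_r|\mathcal V(s)-\mathcal V(r)|^2\le C\rho(r)^2(s-r). \tag{21}
$$
The standard BSDE estimate for $Y^{r,s}-\mathcal V(r)$ gives the same bound for
$$\mathbb E_r\Big[\sup|Y^{r,s}-\mathcal V(r)|^2+\int_r^s|Z^{r,s}|_\alpha^2\Big].$$
The generator therefore contributes at most $C\rho(r)(s-r)$ in conditional mean. By (20), $\mathcal V-C\int_t^\cdot\rho\,ds$ is a continuous supermartingale.

We may thus write $\mathcal V=\mathcal V(t)+m-A$. Here $m$ is a continuous square-integrable martingale, and $A$ is continuous with total variation in $L^2$. Summing (21) over partitions and using Fatou's lemma shows that $C\int_t^\cdot\rho^2ds-\langle m\rangle$ is a submartingale. A continuous submartingale of finite variation is nondecreasing. So $(M,m)$ has a bracket with a predictable density $c$ satisfying $|c|\le C\rho^2$.

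*Step 3: directional derivatives.* On an extension, write $d(M,m)=c^{1/2}d\beta$ with $\beta$ a Brownian motion. For almost every $s$, it holds almost surely that $s$ is a Lebesgue point of $c^{1/2}$ and a point of differentiability of $A$. Fix such an $s$. Write $c(s)^{1/2}=\binom{P}{\pi^\top}$, where $P$ has $n$ rows, so that $PP^\top=a(s)$. For $e\in\mathbb R^{n+1}$, set
$$
F_\delta(e)=\delta^{-1/2}\big[v(s+\delta,X(s)+\sqrt\delta Pe)-v(s,X(s))\big]-\pi\cdot e.
$$
The vector $e_\delta=\delta^{-1/2}(\beta(s+\delta)-\beta(s))$ is standard Gaussian and independent of $\mathcal F_s$. By (F1),
$$
|F_\delta(e_\delta)|\le\frac C{\sqrt\delta}\Big|\int_s^{s+\delta}\big(c(r)^{1/2}-c(s)^{1/2}\big)d\beta\Big|+C\rho(T)\sqrt\delta+\frac{|A(s+\delta)-A(s)|}{\sqrt\delta}.
$$
The Itô isometry and conditional dominated convergence give $\mathbb E_s[|F_\delta(e_\delta)|\wedge1]\to0$ almost surely, along rational $\delta\downarrow0$. So $F_\delta\to0$ in Gaussian measure. The $F_\delta$ are equi-Lipschitz and continuous in $\delta>0$. Hence $F_\delta\to0$ locally uniformly as $\delta\downarrow0$.

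Now evaluate $F_\delta$ at $Re$ with $|e|\le1$, put $\varepsilon=R\sqrt\delta$, and use the time regularity in (F1). We obtain
$$
\limsup_{\varepsilon\downarrow0}\sup_{|e|\le1}\Big|\frac{v(s,X(s)+\varepsilon Pe)-v(s,X(s))}\varepsilon-\pi\cdot e\Big|\le\frac{C\rho(s)}R.
$$
Letting $R\to\infty$ proves the asserted differentiability. It also shows that $Pe=0$ implies $\pi\cdot e=0$. Hence $\pi=P^\top w$ for the predictable process $w=(P^\top)^\dagger\pi$, and $dm=w\cdot dM$.

If $\alpha^i>0$, the columns of $\sigma^i$ lie in the range of $a(s)$, so $\sigma^{i\top}w=D_\sigma v(s,X,u^i)$. This gives (18), with $K$ continuous and of total variation in $L^2$.

*Step 4: the sign of $K$.* Let $|K|_{r,s}$ be the variation of $K$ on $[r,s]$. Compare (18) with the equation for $Y^{r,s}$. The standard BSDE estimate shows that the difference $\Delta f$ of their generator terms satisfies
$$\mathbb E\int_r^s|\Delta f|\le C\sqrt{s-r}\,\big(\mathbb E|K|_{r,s}^2\big)^{1/2}.$$
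By (20), $\mathbb E_r[K(s)-K(r)+\int_r^s\Delta f]\ge0$. Summing over a partition $(r_j)$ of $[r,s]$ gives, for $E\in\mathcal F_r$,
$$
\mathbb E\big[1_E(K(s)-K(r))\big]\ge-C\Big(\mathbb E\sum_j|K|_{r_j,r_{j+1}}^2\Big)^{1/2}.
$$
The right side tends to zero with the mesh, by continuity and dominated convergence. Thus $K$ is a submartingale, and hence nondecreasing.

Linearizing the difference of (18) and (3) gives $v(t,x)-Y(t)=\mathbb E_t\int_t^T\Gamma\,dK$, where $\Gamma$ is a positive stochastic exponential. So the control is optimal exactly when $K=0$. Uniqueness for (3) completes the proof of (ii). By (18), the cost (19) equals $V(t,x)+\mathbb EK(T)$, which proves (iii).

*Step 5: feedback.* Take an optimal control, and disintegrate its occupation measure:
$$
ds\,\mathbb E\sum_i\alpha^i\delta_{(X(s),u^i(s))}=\mathsf m(ds,dx')\,\mu_{s,x'}(du).
$$
Let $(\hat b,\hat a,\hat\ell)$ be the $\mu_{s,x'}$-mean of $(b,\sigma\sigma^\top,\ell)$. Lemma 3(i) represents it, $\mathsf m$-almost everywhere, through Borel functions $(\alpha^i,u^i)(s,x')$. By (F3) and Lemma 3(ii), these functions define a relaxed feedback control whose state has occupation measure $\mathsf m$ and the same terminal law. Its cost (19) is unchanged, so it is optimal.

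Apply (ii) to this control. For $\mathsf m$-almost every $(s,x')$, the function $v(s,\cdot)$ has a gradient $w$ along the range of $\hat a$. Therefore $D_\sigma v(s,x',u)=\sigma(s,x',u)^\top w$ whenever the columns of $\sigma(s,x',u)$ lie in that range.

Under (H3), some $u$ thus satisfies $b=\hat b$, $\sigma\sigma^\top=\hat a$ and $\ell\ge\hat\ell$. Choose a Borel selection $\bar u$, valid $\mathsf m$-almost everywhere, and apply Lemma 3(ii). The cost (19) does not increase, so $\bar u$ is optimal. ∎

By part (i), any optimal strong control is also optimal for Problem (RC). Under (H4) and for compact $U$, part (ii) therefore gives identity (1) of [10] without smoothness of $V$, with $\sigma^\top V_x$ read as a vector of directional derivatives.

## 5. An Application to Portfolio Optimization

Consider a bond with interest rate $r_0$, and $d\ge2$ stocks with an invertible volatility matrix and a constant market price of risk $\theta\in\mathbb R^d$. We describe a portfolio by its exposure $u\in\mathbb R^d$ to the noise. The wealth satisfies
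$$
dX=(r_0X+\theta\cdot u)\,ds+u\cdot dW,\qquad|u|\le\bar c, \tag{22}
$$
where $\bar c>0$ is a risk limit.

**Theorem 12.** *Suppose that $(f,\phi)$ satisfies (H2), and that $f=F(s,x,y,\theta\cdot u,\theta\cdot z,|z|^2)$ with $F$ jointly concave in its last three arguments. Then an optimal ordinary portfolio exists in the weak formulation.*

*Proof.* Since $d\ge2$, the image of the ball $\{|u|\le\bar c\}$ under $u\mapsto(\theta\cdot u,|u|^2)$ is the convex set
$$\{(m,a):0\le a\le\bar c^2,\ m^2\le|\theta|^2a\}.$$
For $z=wu$ with $w\in\mathbb R$ fixed, the generator equals $F(s,x,y,m,wm,w^2a)$, which is concave in $(m,a)$. So (H3) holds, and Theorem 4(iii) applies. ∎

As a first example, let $k\ge0$ and
$$
f=r_0x(s)+\theta\cdot u-\beta y+k|z|,\qquad\phi=-\tfrac12(x(T)-\bar x)^2.
$$
This is the criterion of [10, Section 4] with an added term for optimism under ambiguity. It falls under (L), with $\kappa=2$.

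As a second example, let $k,\eta>0$ and
$$
f=-\beta y+k|z|-\tfrac\eta2|z|^2,\qquad\phi=1_{\{x(T)\ge\bar x,\ \min_sx(s)\ge0\}}.
$$
This describes an optimistic but risk-averse investor who wants to reach a target without ever being in debt. The generator is neither convex nor concave in $z$, and the payoff is discontinuous and path dependent. It falls under (Q), because $\phi$ is the indicator of a closed set.

## 6. Concluding Remarks

For scalar recursive costs satisfying (H1)–(H2) with a compact control set, existence of optimal controls takes the same form as for additive costs. An optimal relaxed control exists, and convexity in the control variable alone yields an ordinary one. The reason is the relation $Z=\sigma^\top w$, which [10] derived from a smooth value function and which in fact follows from optimality.

The optimal controls are obtained in the weak formulation, and we do not claim that they are adapted to the driving Brownian motion. The feedback in Theorem 11 may depend on the initial point. Our argument does not cover a diffusion coefficient that depends on $(y,z)$, because the perturbation in Lemma 7 would then change the state.
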